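\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\LARGE \bf How much accuracy does leader mass buy? Sharp minimax error for leader--follower density control on the circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a large population can be steered only through a group of leaders, the designer must decide how much leader mass to deploy. Existing results give masses that suffice when the followers are unperturbed or their perturbation is replaced by a constant. They do not say what accuracy a given mass guarantees against every bounded perturbation. We answer this question for a continuum of followers on the circle, with diffusion $D>0$, an exponential repulsive kernel, a smooth positive target $\bar\rho$, and leaders with no speed limit. If the perturbation varies in space and time and is bounded by $k>0$, no finite mass $M$ guarantees convergence. For $D\le k\le M$, the best worst-case long-run root-mean-square $\mathcal L^2$ error has order $\min\{\Pi,\sqrt\Pi\}$, where $\Pi=k^2/(DM)$. As $M\to\infty$ with the other parameters fixed, it equals $\pi c_*\Pi\|\bar\rho\|_2+O(M^{-2})$, where $c_*^2=(2585+35\sqrt{105})/2^{17}$. For perturbations that are uniformly $\alpha$-H\"older in space, $0<\alpha<1$, the order for large $M$ is $M^{-(1+\alpha)/(1-\alpha)}$. One feedback rule, which measures only the followers' density, attains all these bounds.
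\end{abstract}

\section{Introduction}
Crowds, herds and robotic swarms are often too large to be controlled one agent at a time. A common remedy is to design the feedback for the density of the population and then sample it at the agents' positions \cite{review}. Density feedback can be made robust to estimation errors \cite{zheng}. When every agent is actuated, bounded perturbations of the drift can also be attenuated by raising the gain \cite{robust}. Limitations caused by the locality of the controller are studied in \cite{emerick}.

When only some leaders are actuated, the field felt by the followers is generated by a nonnegative distribution of finite mass, and no choice of gain removes this constraint. The number of herders needed to confine a group is studied in \cite{lama}. The leader mass needed to hold unperturbed followers at a target density is computed in \cite{lf}. The closest work to ours is that of Salzano, Maffettone and di Bernardo \cite{source}, who give each follower an unknown drift bounded by $k$. They analyze two bounding systems with constant drifts $\pm k$ and obtain a mass threshold that is affine in $k$. From this they infer convergence for all admissible perturbations.

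Constant drifts, however, do not compress the population, while a bounded drift that oscillates in space does. We show that the last inference fails, and that no finite mass guarantees convergence over the whole class. This raises a question that, to our knowledge, has not been posed: \emph{what is the smallest error that a leader mass $M$ can guarantee?} We answer it in the one-dimensional setting of \cite{source}, for a continuum of diffusing followers, a smooth positive target $\bar\rho$ and leaders with no speed limit. As $M\to\infty$, the optimal long-run root-mean-square error is asymptotic to $0.4708\ldots\,k^2\|\bar\rho\|_2/(DM)$ (Theorems~\ref{thm:upper} and \ref{thm:sharp}). We also find its order throughout the range $D\le k\le M$ (Theorems~\ref{thm:anyupper} and \ref{thm:anylower}), and its order for large $M$ when the perturbation is H\"older continuous in space (Theorem~\ref{thm:holder}).

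The feedback sends all leaders to the point where they decrease an $H^{-1}$ norm of the error fastest. Its ingredients are known: extremal aiming with sample and hold \cite{krasovskii}, sparse greedy Lyapunov control \cite{caponigro}, and negative Sobolev norms as coverage metrics \cite{mathew}. That one very fast robot can act on a whole crowd was noted in \cite{evac}. The lower bounds use rank-based drifts, whose connection with viscous conservation laws is also classical \cite{jourdain}. Our contribution is the pair of matching estimates.

\section{Mathematical modeling}
\subsection{Microscopic model}
On $\Omega=\mathbb R/2\pi\mathbb Z$, consider $N^L\ge1$ leaders of total mass $M>0$ and a population of followers, evolving as in \cite{source}:
\begin{align}
\dot x_i^L&=u(x_i^L,t)+h_i(t), & |h_i|&\le r,\label{eq:leaders}\\
\dd x_i^F&=\big[v(x_i^F,t)+g_i\big]\dd t+\sqrt{2D}\,\dd W_i, & |g_i|&\le k,\label{eq:micro}
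\end{align}
with $D,k>0$ and $r\ge0$. The perturbations are unknown and may depend on time and on the state. The leaders generate the field $v=f*\mu$, where $\mu=(M/N^L)\sum_i\delta_{x_i^L}$. The kernel $f$ of \cite{lf,source} and an auxiliary function $G$ are given on $(0,2\pi)$ by
\[
f(x)=\frac{\sinh((\pi-x)/\ell)}{\sinh(\pi/\ell)},\qquad
G(x)=\frac{\cosh((\pi-x)/\ell)}{2\ell\sinh(\pi/\ell)},\qquad \ell>0 .
\]
Here $f$ is odd, while $G$ is even, positive and Lipschitz, with integral one. Convolution with $G$ has Fourier multiplier $(1+\ell^2n^2)^{-1}$, and
\begin{equation}\label{eq:kernel}
f'=2\delta_0-2G,\qquad G'=-f/(2\ell^2).
\end{equation}
In particular $v$ has zero mean, $|v|\le M$, and the total variation of $v$ is at most $4M$.

\subsection{Macroscopic model}
For a deterministic $v$, It\^o's formula shows that the law of a follower solves
\begin{equation}\label{eq:model}
\rho_t+[\rho(v+g)]_x=D\rho_{xx},\qquad |g(x,t)|\le k,
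\end{equation}
where $g$ is the conditional mean of its perturbation given its position. Conversely, every such $g$ is obtained by taking $g_i=g(x_i^F,t)$. We adopt \eqref{eq:model}, with $g$ measurable, as the model of the followers. The bounding systems of \cite{source} are the cases $g\equiv\pm k$.

The initial density is nonnegative, has mass one and belongs to $\mathcal L^2(\Omega)$. Since the drift is bounded, \eqref{eq:model} has a unique solution in $C([0,\infty);\mathcal L^2)\cap\mathcal L^2_{\rm loc}([0,\infty);H^1)$, and it remains a probability density.

\subsection{Problem statement}
Fix a smooth positive probability density $\bar\rho$, and set
\[
e=\rho-\bar\rho,\qquad
\mathcal R=\limsup_{t\to\infty}\Big(\frac1t\int_0^t\|e(\cdot,s)\|_2^2\,\dd s\Big)^{1/2}.
\]
Convergence of $e$ to zero in $\mathcal L^2$ implies $\mathcal R=0$. A \emph{strategy} has sampling times $0=t_0<t_1<\dots\to\infty$. At each $t_j$ it selects, from the whole past, a field $u$ on $[t_j,t_{j+1})$ for which \eqref{eq:leaders} is uniquely solvable. No bound is imposed on $u$. We seek
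\[
\mathcal E(M)=\inf_{\text{strategies}}\ \sup_{g,\ h_i,\ \text{initial data}}\mathcal R .
\]
For $0<\alpha<1$, we define $\mathcal E_\alpha(M)$ in the same way, with the additional restriction $|g(x,t)-g(y,t)|\le k|x-y|^\alpha$.

Throughout, $\Lambda=M/\pi$, integrals without limits are over $\Omega$, and $\langle w\rangle$ is the mean of $w$ over a period. If $\langle w\rangle=0$, then $Iw$ is the primitive of $w$ with zero mean. Constants $K$ depend only on $\bar\rho$ and $\ell$. Constants $C$, those implied by $O(\cdot)$, and the meaning of ``large $M$'' may also depend on $D$, $k$ and $\alpha$. None depends on $M$, $r$, $N^L$ or the state.

\section{Control design}
We first determine where the leaders should be, then show that they can get there despite their own perturbations, and finally estimate the error.

\subsection{Followers control design}
To each density $\rho$ we associate
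\begin{equation}\label{eq:defs}
E=Ie,\qquad Q=\rho E,\qquad P=\tfrac12f*Q,\qquad \Psi=P-\min P,\qquad S=\int\Psi .
\end{equation}
Since $\langle P\rangle=0$, we have $S=-2\pi\min P$ and $\|IP\|_\infty\le\|P\|_1\le2S$. By \eqref{eq:kernel}, $P'=Q-G*Q$ and $(G*Q)'=-P/\ell^2$. This gives two expressions for $Q$:
\begin{equation}\label{eq:Q}
Q=\bar\rho E+\tfrac12(E^2)'=\Psi'+\langle Q\rangle-\ell^{-2}IP .
\end{equation}

Let $V=\frac12\|E\|_2^2$. It is bounded, because $\|E\|_\infty\le\|e\|_1\le2$. Up to a function of time, $E_t=D\rho_x-\rho(v+g)$. Since $f$ is odd, $\int Qv=-2\int P\,\dd\mu$. Therefore
\begin{equation}\label{eq:V}
\dot V=-D\|e\|_2^2+H+2\int\Psi\,\dd\mu,\qquad
H=D\int E\bar\rho'-\int Qg-\Lambda S .
\end{equation}
The last term of $\dot V$ is nonnegative, and it vanishes when all leaders are at a minimizer of $P$. Also $\int e|E|=0$, so that $\|Q\|_1=\int\bar\rho|E|$ and
\begin{equation}\label{eq:Hcrude}
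H\le K(k+D)\|E\|_1-\Lambda S .
\end{equation}

\subsection{Leaders' control}
At time $t_j=j\tau$, choose a minimizer $y_j$ of $P(\cdot,t_j)$ and apply
\begin{equation}\label{eq:law}
u(x,t)=-\kappa\{x,y_j\}_\pi,\qquad t_j\le t<t_{j+1}.
\end{equation}
Here $\{x,y\}_\pi\in[-\pi,\pi)$ represents $x-y$, and $\kappa>r/\pi$. The point $y_j$ is computed from $\rho$, $\bar\rho$ and $f$ alone.

\begin{lemma}\label{lem:leaders}
For every $\epsilon>0$ there are $\tau$ and $\kappa$ such that, for all initial data and perturbations, the law \eqref{eq:law} gives $\mathcal R<\infty$ and
\begin{equation}\label{eq:avg}
\limsup_{t\to\infty}\frac1t\int_0^t\big(D\|e\|_2^2-H\big)\,\dd s\le\epsilon .
\end{equation}
\end{lemma}
\begin{proof}
Testing \eqref{eq:model} with $\rho$ and using $\int\rho=1$ yields
\[
\frac{\dd}{\dd t}\|\rho\|_2^2\le-D\|\rho_x\|_2^2+\frac{(M+k)^2}{D}\|\rho\|_2^2,\qquad
\|\rho\|_2^2\le\|\rho\|_\infty\le\frac1{2\pi}+\sqrt{2\pi}\,\|\rho_x\|_2 .
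\]
The damping is thus quadratic in $\|\rho\|_2^2$. Hence $\|\rho\|_2$ is bounded for $t\ge1$, uniformly in the initial data, the perturbations and the leaders' motion. It follows that $E$ is bounded in $H^1$ and $E_t$ in $H^{-1}$. By interpolation, $E$ is uniformly H\"older continuous, with exponents $1/2$ in $x$ and $1/4$ in $t$. The same holds for $\Psi$, because
\[
2P=f*(\bar\rho E)+E^2-G*E^2 .
\]

On $[t_j,t_{j+1})$, the displacement $z=\{x_i^L,y_j\}_\pi$ solves $\dot z=-\kappa z+h_i$. It does not cross $\pm\pi$, since $\kappa\pi>r$. Thus $|z|\le\pi\mathrm e^{-\kappa(t-t_j)}+r/\kappa$. As $\Psi(y_j,t_j)=0$, for $t_j\ge1$ we obtain
\[
\int\Psi\,\dd\mu\le C_M\Big[\tau^{1/4}+\big(\pi\mathrm e^{-\kappa(t-t_j)}+r/\kappa\big)^{1/2}\Big],
\]
where $C_M$ depends on $M$ but not on $\tau$ or $\kappa$. Choose $\tau$ small and then $\kappa$ large, and average \eqref{eq:V} in time.
\end{proof}

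\subsection{Error for an arbitrary leader mass}
The next inequality shows that the leaders' contribution $\Lambda S$ controls the first term of \eqref{eq:Hcrude}, however far the followers are from the target.

\begin{lemma}\label{lem:interp}
Every probability density $\rho\in\mathcal L^2$ satisfies $\|E\|_1^2\le KS\min\{1,\|e\|_2\}$.
\end{lemma}
\begin{proof}
Reflecting $\rho$ and $\bar\rho$ changes the sign of $\langle Q\rangle$ and preserves $S$ and the norms. We may therefore assume $\langle Q\rangle\le0$. Let $(x_-,x_+)$ be a component of $\{E>0\}$. For $x$ in this component, integrating \eqref{eq:Q} and using $\Psi(x_-)\ge0$ gives
\[
\int_{x_-}^x\bar\rho E+\tfrac12E(x)^2\le\Psi(x)+KS .
\]
Set $d(x)=x_+-x$. Integrating in $x$ and summing over the components, we find
\[
\int_{\{E>0\}}\big(Ed+E^2\big)\le KS .
\]
Hardy's inequality on each component gives $\int_{\{E>0\}}(E/d)^2\le4\|e\|_2^2$. By Cauchy--Schwarz, $(\int_{\{E>0\}}E)^2$ is bounded both by $2\pi\int_{\{E>0\}}E^2\le KS$ and by
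\[
\int_{\{E>0\}}Ed\ \int_{\{E>0\}}E/d\le KS\|e\|_2 .
\]
Finally, $\|E\|_1=2\int_{\{E>0\}}E$ because $E$ has zero mean.
\end{proof}

\begin{theorem}\label{thm:anyupper}
Let $M,D,k>0$ and $\widetilde\Pi=(k+D)^2/(DM)$. For suitable $\tau$ and $\kappa$, the law \eqref{eq:law} guarantees
\[
\mathcal R\le K\min\{\widetilde\Pi,\widetilde\Pi^{1/2}\}
\]
for all initial data and perturbations.
\end{theorem}
\begin{proof}
Insert Lemma~\ref{lem:interp} in \eqref{eq:Hcrude} and maximize over $S\ge0$. This gives $H\le KD\widetilde\Pi\min\{1,\|e\|_2\}$. By \eqref{eq:avg} and Cauchy--Schwarz in time,
\[
\mathcal R^2\le K\widetilde\Pi\min\{1,\mathcal R\}+\epsilon/D .
\]
The claim follows for $\epsilon$ small enough.
\end{proof}

\subsection{Error for a large leader mass}
For the sharp constant, we show that the feedback does almost as well as any bounded field $\varphi$ whose slope is not much below zero on the scale $\Lambda$. The field $\varphi$ is used only in the analysis, so it may depend on the unknown $g$.

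\begin{lemma}\label{lem:compare}
There is a constant $C_0$, depending only on $\bar\rho,\ell,D,k$, with the following property. Suppose that $\Lambda>C_0$ and $H>0$. Then
\begin{equation}\label{eq:Esmall}
\|E\|_2^2\le CM^{-1}\|e\|_2^2 .
\end{equation}
Moreover, if $|\varphi|\le2k$ and $\varphi'\ge-(\Lambda-C_0)$ as distributions on $\Omega$, then
\begin{equation}\label{eq:compare}
H\le-\int Q(g+\varphi)+CM^{-1}\|e\|_2^2 .
\end{equation}
\end{lemma}
\begin{proof}
Since $H>0$, \eqref{eq:Hcrude} gives $S\le C\|E\|_1/M$. Lemma~\ref{lem:interp} then gives $\|E\|_1\le C\|e\|_2/M$. Multiplying by $\|E\|_\infty\le K\|e\|_2$ proves \eqref{eq:Esmall}.

Testing \eqref{eq:Q} with a fixed smooth function $w$ yields
\[
\int w\bar\rho E=\langle Q\rangle\int w+O(S+\|E\|_2^2).
\]
Take first $w=1/\bar\rho$ and then $w=\bar\rho'/\bar\rho$. It follows that both $\langle Q\rangle$ and $\int E\bar\rho'$ are $O(S+\|E\|_2^2)$. Since $\Psi\ge0$,
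\[
\int\Psi'\varphi=-\int\Psi\,\dd\varphi\le(\Lambda-C_0)S .
\]
Using \eqref{eq:Q} once more, we obtain
\[
H+\int Q(g+\varphi)=D\int E\bar\rho'+\int Q\varphi-\Lambda S\le-C_0S+C\big(S+\|E\|_2^2\big),
\]
with $C$ independent of $C_0$. Choose $C_0=C$ and apply \eqref{eq:Esmall}.
\end{proof}

The constant comes from a one-parameter problem. For $0<a\le3/2$, define
\[
p_a(s)=s-\frac{s^2}2-\frac a2+\frac{a^2}6,\qquad
q(a)=\frac1a\int_0^ap_a^2\,\dd s=\frac{a^2(15-15a+4a^2)}{180}.
\]
Note that $p_a'=1-s$, $\int_0^ap_a=0$ and $p_{3/2}(3/2)=0$. Since $180\,q'(a)=a(30-45a+16a^2)$, the maximum of $q$ on $(0,3/2]$ is attained at
\begin{equation}\label{eq:cstar}
a_*=\frac{45-\sqrt{105}}{32}\approx1.086,\qquad
c_*^2:=q(a_*)=\frac{2585+35\sqrt{105}}{2^{17}},\qquad \pi c_*\approx0.4708 .
\end{equation}

\begin{theorem}\label{thm:upper}
Fix $\bar\rho,\ell,D,k$. For large $M$ and suitable $\tau$ and $\kappa$, the law \eqref{eq:law} guarantees
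\[
\mathcal R\le\frac{\pi c_*k^2\|\bar\rho\|_2}{DM}+\frac C{M^2}
\]
for all initial data and perturbations.
\end{theorem}
\begin{proof}
Fix a time at which $H>0$, and let $\lambda=k/(\Lambda-C_0)$. On each component $(x_-,x_+)$ of $\{E\ne0\}$, define
\[
s(x)=\begin{cases}(x_+-x)/\lambda,&E>0,\\ (x-x_-)/\lambda,&E<0,\end{cases}
\qquad a=\min\Big\{\frac{x_+-x_-}\lambda,\frac32\Big\},
\]
and let $B$ be the subinterval where $s<a$. Set $\varphi=ks\sgn E$ on each $B$, and $\varphi=k\sgn E$ elsewhere, with $\sgn0=0$.

The restriction of $\varphi$ to one component, extended by zero, has slope $-k/\lambda$ on $B$, is piecewise constant elsewhere, and has only upward jumps. Summing over the components gives $\varphi'\ge-k/\lambda$. Also $|\varphi|\le3k/2$, so Lemma~\ref{lem:compare} applies. Since $-Qg\le k\rho|E|$,
\begin{equation}\label{eq:cells}
H\le k\sum_B\int_B\rho\,|E|\,(1-s)\,\dd x+CM^{-1}\|e\|_2^2 .
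\end{equation}

We integrate by parts on $B$, using $1-s=p_a'(s)$. There are no boundary terms: $E=0$ at $s=0$, and at $s=a$ either $E=0$ or $p_a(a)=0$. Thus
\[
\int_B|E|(1-s)\,\dd x=\lambda\int_Bp_a(s)\,e\,\dd x\le c_*\lambda|B|^{1/2}\|e\|_{\mathcal L^2(B)} .
\]
On $B$ we have $\rho=\min_B\bar\rho+O(\lambda)+e$ and $|1-s|\le1$. Also $\|E\|_{\mathcal L^2(B)}\le\frac32\lambda\|e\|_{\mathcal L^2(B)}$, since $E$ vanishes at an endpoint. Each integral in \eqref{eq:cells} is therefore at most
\[
\big(c_*\lambda\|\bar\rho\|_{\mathcal L^2(B)}+C\lambda^2|B|^{1/2}\big)\|e\|_{\mathcal L^2(B)}+C\lambda\|e\|_{\mathcal L^2(B)}^2 .
\]
Sum by Cauchy--Schwarz and use $\lambda=\pi k/M+O(M^{-2})$ to obtain
\[
H\le\Big(\frac{\pi c_*k^2\|\bar\rho\|_2}M+\frac C{M^2}\Big)\|e\|_2+\frac CM\|e\|_2^2 .
\]
This also holds when $H\le0$. By \eqref{eq:avg},
\[
\Big(D-\frac CM\Big)\mathcal R^2\le\Big(\frac{\pi c_*k^2\|\bar\rho\|_2}M+\frac C{M^2}\Big)\mathcal R+\epsilon,
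\]
and the choice $\epsilon=M^{-4}$ proves the claim.
\end{proof}

\section{Minimum error for a given leader mass}
We now show that these estimates cannot be improved. Averaging \eqref{eq:model} in time against a fixed pattern $g(x)$ is not enough. Fast leaders can produce fields of size $M$, and their correlation with an error of size $1/M$ could be as large as $g$ itself. We therefore use patterns that move with the followers.

Each perturbation below is a bounded feedback that is Lipschitz from the state, in $\mathcal L^2$ or $\mathcal L^2\times\mathbb R$, to $\mathcal L^\infty$. The usual contraction argument for the heat semigroup, together with the energy bound, gives a unique global solution for every $v$. The estimates hold for every initial density and for \emph{every} measurable family $\mu(t)$ of nonnegative measures of mass $M$.

Against a given strategy, we take $h_i=0$ and solve the loop one sampling interval at a time. The resulting function $g(x,t)$ is an admissible perturbation that reproduces the same trajectory, so we obtain a lower bound on the minimax error. The estimates equally apply to any continuous-time controller for which this loop has a solution.

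\subsection{Arbitrary leader mass}
\begin{theorem}\label{thm:anylower}
For all $M,D,k>0$,
\[
\mathcal E(M)+\mathcal E(M)^2\ge\frac{k^2}{KD(M+D+k)} .
\]
In particular, no finite mass guarantees convergence. If $D\le k\le M$ and $\Pi=k^2/(DM)$, then
\[
K^{-1}\min\{\Pi,\sqrt\Pi\}\le\mathcal E(M)\le K\min\{\Pi,\sqrt\Pi\}.
\]
\end{theorem}
\begin{proof}
Let $F$ be a rank function of the followers, defined by $F_x=\rho$ and $F_t=D\rho_x-\rho(v+g)$. It is determined by $\rho$ and one real number, and $F(x+2\pi)=F(x)+1$. For a positive multiple $n$ of $2\pi$, take
\[
g=k\sin(nF),\qquad Z=\frac1n\int\cos(nF).
\]
Since $\int\sin^2(nF)\rho=1/2$, integration by parts gives
\[
\dot Z=\frac k2+\frac1n\int\cos(nF)\,\dd v+Dn\int\cos(nF)\rho^2 .
\]
The second term is at least $-4M/n$. Put $\beta=\bar\rho'/\bar\rho$, so that $\bar\rho'=\beta(\rho-e)$. Writing $\rho^2=\rho e+\rho\bar\rho$ and integrating by parts twice, we find
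\[
n\int\cos(nF)\rho^2=n\int\cos(nF)\rho e+\int\sin(nF)\beta e-\frac1n\int\cos(nF)\beta' .
\]
Consequently,
\[
\dot Z\ge\frac k2-\frac{4M+KD}n-KDn\big(\|e\|_2+\|e\|_2^2\big).
\]
Choose the least admissible $n\ge4(4M+KD)/k$. Then $n\le K(M+D+k)/k$. As $Z$ is bounded, averaging in time gives $\mathcal R+\mathcal R^2\ge k/(KDn)$, which is the first claim. The two-sided estimate follows from it and Theorem~\ref{thm:anyupper}.
\end{proof}

\subsection{Large leader mass}
To match the constant of Theorem~\ref{thm:upper}, the pattern needs the right profile and the same wavelength everywhere on the circle. Let $\psi$ be the even, $2a_*$-periodic $C^2$ function determined by
\[
\psi(a_*)=0,\qquad \psi'(s)=-\tfrac16s(a_*-s)(3-a_*-s)\quad(0\le s\le a_*).
\]
On $[0,a_*]$ we have $\psi'\le0$ and $\psi''=p_{a_*}$. Hence $\psi\ge0$, and
\[
\int_0^{a_*}(|\psi'|-\psi)\,\dd s=-\int_0^{a_*}(1-s)\psi'\,\dd s=\int_0^{a_*}p_{a_*}^2\,\dd s .
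\]
In other words,
\begin{equation}\label{eq:psi}
\langle|\psi'|\rangle-\langle\psi\rangle=\langle(\psi'')^2\rangle=c_*^2 .
\end{equation}

For a large integer $N$, now let $\lambda=\pi/(a_*N)$ and define
\[
\Theta_0(x)=\lambda\bar\rho(x)^2\psi(x/\lambda),\qquad
\Theta=\Theta_0-\ell^{-2}I^2\big(\Theta_0-\langle\Theta_0\rangle\big),\qquad A=\Theta'/\bar\rho .
\]
The correction $\Theta-\Theta_0$ is $O(\lambda)$ in $C^2$. Comparing Fourier coefficients shows that
\begin{equation}\label{eq:corrector}
\Theta-G*\Theta=\Theta_0-\langle\Theta_0\rangle .
\end{equation}
Uniformly in $x$, we also have
\begin{equation}\label{eq:sizes}
\Theta=O(\lambda),\qquad
\Theta'=\bar\rho^2\psi'(x/\lambda)+O(\lambda),\qquad
A'=\lambda^{-1}\bar\rho\,\psi''(x/\lambda)+O(1).
\end{equation}
For a fixed smooth $w$ and a bounded $2a_*$-periodic $\chi$, summing over periods gives
\begin{equation}\label{eq:osc}
\int w(x)\chi(x/\lambda)\,\dd x=\langle\chi\rangle\int w+O(\lambda\|\chi\|_\infty).
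\end{equation}

We attach the pattern to the followers by a monotone map $T$ that transports $\rho$ to $\bar\rho$. With $\bar F$ a primitive of $\bar\rho$ on $\mathbb R$, define $T$ and the number $m(t)$ by
\begin{equation}\label{eq:T}
\bar F(T(x,t))=\bar F(x)+E(x,t)+m(t),\qquad \int(T-x)\,\dd x=0 .
\end{equation}
Since $\bar F$ is increasing and bi-Lipschitz, $m$ is unique and is a Lipschitz function of $E\in\mathcal L^1$. In particular, $T-x$ is periodic and belongs to $H^1_{\rm loc}([0,\infty);\mathcal L^2)$, as $E$ does.

\begin{lemma}\label{lem:Z}
Let $\Lambda\lambda\le k$, $\lambda\le1$ and $Z=\int\Theta(T)\,\dd x$. Along every solution of \eqref{eq:model}, for almost every $t$,
\begin{align}
\dot Z\ge{}&-\int g\,\Theta'(T)T_x+2\int\Theta_0(T)\,\dd\mu-\Lambda\lambda\langle\psi\rangle\|\bar\rho\|_2^2\nonumber\\
&-\frac{Dc_*\|\bar\rho\|_2}\lambda\|e\|_2-C\Delta,\qquad\text{where }\Delta=\lambda+\frac{\|e\|_2^2}\lambda .\label{eq:Z}
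\end{align}
\end{lemma}
\begin{proof}
We use $\|e\|_2\le\Delta$, $\|e\|_1\le2$ and $M\le C/\lambda$ without further mention.

\emph{The transport map.} By \eqref{eq:T}, $T-x$ vanishes somewhere. So does $E+m$, whence $|E+m|\le\|e\|_1$. Since $T_x=\rho/\bar\rho(T)$, it follows that
\begin{equation}\label{eq:Tbounds}
\|T-x\|_\infty\le K\|e\|_1,\qquad \|T_x-1\|_p\le K\|e\|_p\quad(p=1,2).
\end{equation}
Differentiating \eqref{eq:T} in time gives $\bar\rho(T)T_t=D\rho_x-\rho(v+g)+J(t)$ for some $J$. The conditions $\int T_t=0$ and $\int v=0$ imply
\[
J\int\frac1{\bar\rho(T)}=\int v(T_x-1)+\int gT_x+D\int\rho\,(1/\bar\rho)'(T)\,T_x .
\]
Thus $|J|\le C(1+M\|e\|_1+\|e\|_2^2)$. Moreover,
\begin{equation}\label{eq:Zdot}
\dot Z=-\int g\,\Theta'(T)T_x+\int\Theta(T)\,\dd v+D\int A(T)\rho_x+J\int A(T).
\end{equation}

\emph{The leaders' term.} Changing variables gives
\[
(G*\Theta)(T(x))=\int G(T(x)-T(y))\,\Theta(T(y))\,T_x(y)\,\dd y .
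\]
Since $G$ is Lipschitz, \eqref{eq:sizes} and \eqref{eq:Tbounds} show that this differs from $[G*(\Theta\circ T)](x)$ by at most $C\lambda\|e\|_1$. By \eqref{eq:kernel} and \eqref{eq:corrector},
\[
\int\Theta(T)\,\dd v=2\int\big[\Theta\circ T-G*(\Theta\circ T)\big]\dd\mu
\ge2\int\Theta_0(T)\,\dd\mu-\Lambda\int\Theta_0-C\Delta .
\]
By \eqref{eq:osc}, $\Lambda\int\Theta_0=\Lambda\lambda\langle\psi\rangle\|\bar\rho\|_2^2+O(\lambda)$.

\emph{The current term.} For $w=1$ and for $w=\bar\rho'$, we claim that
\begin{equation}\label{eq:slow}
\Big|\int A(T(x))\,w(x)\,\dd x\Big|\le C(\lambda+\|e\|_1).
\end{equation}
Indeed, $A$ is bounded, so replacing $w(x)$ by $w(T)T_x$ costs at most $C\|e\|_1$. The new integral is $\int Aw=-\int\Theta\,(w/\bar\rho)'=O(\lambda)$. Combining \eqref{eq:slow} with the bound on $J$ shows that the last term of \eqref{eq:Zdot} is $O(\Delta)$.

\emph{The diffusion term.} We have
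\[
\int A(T)\rho_x=-\int A'(T)T_xe+\int A(T)\bar\rho',
\]
and the second integral is $O(\Delta)$ by \eqref{eq:slow}. Since $|z-\sqrt z|\le|z-1|$ for $z\ge0$,
\[
\|A'(T)T_x\|_2\le\|A'(T)T_x^{1/2}\|_2+\|A'\|_\infty\|T_x-1\|_2\le\|A'\|_2+C\|e\|_2/\lambda .
\]
Finally, $\|A'\|_2=c_*\|\bar\rho\|_2/\lambda+O(1)$ by \eqref{eq:psi}, \eqref{eq:sizes} and \eqref{eq:osc}. Inserting these estimates in \eqref{eq:Zdot} proves \eqref{eq:Z}.
\end{proof}

\begin{theorem}\label{thm:sharp}
Fix a smooth positive target $\bar\rho$ and $\ell,D,k>0$. As $M\to\infty$,
\begin{equation}\label{eq:main}
\mathcal E(M)=\frac{\pi c_*k^2\|\bar\rho\|_2}{DM}+O(M^{-2}),
\end{equation}
with $c_*$ as in \eqref{eq:cstar}, uniformly in $r$ and $N^L$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, take the least $N$ with $\Lambda\lambda\le k$, so that $\lambda=\pi k/M+O(M^{-2})$. Apply the perturbation
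\begin{equation}\label{eq:worst}
g=-k\,\sigma(T/\lambda),\qquad \sigma=\frac{\psi'}{|\psi'|+\lambda}.
\end{equation}
The function $\sigma$ is Lipschitz, $|\sigma|<1$, and $\sigma\psi'\ge|\psi'|-\lambda$. Changing variables and using \eqref{eq:sizes} and \eqref{eq:osc}, we get
\[
-\int g\,\Theta'(T)T_x=k\int\sigma(y/\lambda)\Theta'(y)\,\dd y\ge k\langle|\psi'|\rangle\|\bar\rho\|_2^2-C\lambda .
\]
By \eqref{eq:psi} and Lemma~\ref{lem:Z},
\begin{equation}\label{eq:final}
\dot Z\ge kc_*^2\|\bar\rho\|_2^2+2\int\Theta_0(T)\,\dd\mu-\frac{Dc_*\|\bar\rho\|_2}\lambda\|e\|_2-C\Delta .
\end{equation}
Since $Z$ is bounded and $\Theta_0\ge0$, averaging in time yields
\[
\mathcal R\ge\frac{c_*k\lambda\|\bar\rho\|_2}D-C(\lambda^2+\mathcal R^2).
\]
Either $\mathcal R$ exceeds the first term on the right, or $\mathcal R^2\le C\lambda^2$. In both cases the lower bound in \eqref{eq:main} follows.
\end{proof}

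\begin{remark}
As $\eta\to0$, the least mass that guarantees $\mathcal R\le\eta\|\bar\rho\|_2$ is asymptotic to $\pi c_*k^2/(D\eta)$. To leading order it depends neither on the target nor on the interaction length. The perturbation \eqref{eq:worst} satisfies the strict bound $|g|<k$ assumed in \cite{source}.
\end{remark}

\begin{remark}
Nearly optimal leaders must gather in packs. Suppose that $\mathcal R\le(1+\eta)\mathcal E(M)$ against \eqref{eq:worst}, with $0\le\eta\le1$. Keeping the second term of \eqref{eq:final} gives
\[
\limsup_{t\to\infty}\frac1t\int_0^t\frac1M\int\psi(T/\lambda)\,\dd\mu\,\dd s\le C(\eta+M^{-1}).
\]
For small $\eta$ and large $M$, most of the leader mass thus lies, on time average and in the coordinate $T$, near the $N\sim M/(a_*k)$ equally spaced zeros of $\psi(\cdot/\lambda)$.
\end{remark}

\subsection{Spatially regular perturbations}
The same feedback takes full advantage of any H\"older regularity of $g$, although the choice of $y_j$ does not involve $\alpha$.

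\begin{theorem}\label{thm:holder}
Fix $\bar\rho,\ell,D,k$ and $0<\alpha<1$. For large $M$,
\[
C^{-1}M^{-\frac{1+\alpha}{1-\alpha}}\le\mathcal E_\alpha(M)\le CM^{-\frac{1+\alpha}{1-\alpha}},
\]
and \eqref{eq:law} achieves the upper bound for suitable $\tau$ and $\kappa$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Define $\theta$ by $k\theta^{\alpha-1}=\Lambda-C_0$. At each time, set
\[
\varphi(x)=-\frac1{2\theta}\int_{x-\theta}^{x+\theta}g,\qquad
R(x)=\frac1{2\theta}\int_0^\theta(\theta-s)\big[g(x+s)-g(x-s)\big]\dd s .
\]
Then $|\varphi|\le k$, $|\varphi'|\le k\theta^{\alpha-1}$, $R'=-(g+\varphi)$ and $|R|\le k\theta^{1+\alpha}$. When $H>0$, Lemma~\ref{lem:compare} gives
\[
H\le-\int R\,(\bar\rho E)'+\int R'Ee+CM^{-1}\|e\|_2^2\le C\theta^{1+\alpha}\|e\|_2+CM^{-1/2}\|e\|_2^2 .
\]
By \eqref{eq:avg} with $\epsilon=\theta^{2+2\alpha}$, we obtain $\mathcal R\le C\theta^{1+\alpha}$, as required.

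\emph{Lower bound.} The number $\gamma=-\langle\psi'(s)\sin(\pi s/a_*)\rangle$ is positive. Put $k_0=kN^{-\alpha}/2$, and take the least $N$ such that
\[
\Lambda\lambda\langle\psi\rangle\le k_0\gamma/2 .
\]
Then $N$ has order $M^{1/(1-\alpha)}$, and $\Lambda\lambda\le k$ for large $M$. Let $g_0=k_0\sin(NT)$, and apply its Lipschitz envelope
\[
g(x)=\min_{y\in\mathbb R}\big\{g_0(y)+2k_0N|x-y|\big\}.
\]
This perturbation is admissible, since $|g|\le k_0$ and
\[
|g(x)-g(y)|\le2k_0\min\{1,N|x-y|\}\le k|x-y|^\alpha .
\]
The minimum is attained at some $y$ with $|x-y|\le1/N$. Since $g_0(x)-g_0(y)\le k_0N|T(x)-T(y)|$, we have
\[
0\le g_0(x)-g(x)\le k_0N\int_{x-1/N}^{x+1/N}|T_x-1| .
\]
Young's inequality and \eqref{eq:Tbounds} give $\|g_0-g\|_2\le C\|e\|_2$. Replacing $g$ by $g_0$ in the first term of \eqref{eq:Z} therefore costs at most $C\|e\|_2(1+\|e\|_2)\le C\Delta$. By \eqref{eq:sizes} and \eqref{eq:osc},
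\[
-\int g_0\,\Theta'(T)T_x=k_0\gamma\|\bar\rho\|_2^2+O(\lambda).
\]
Averaging \eqref{eq:Z} in time, we find
\[
\tfrac12k_0\gamma\|\bar\rho\|_2^2\le C\lambda+C(\mathcal R+\mathcal R^2)/\lambda .
\]
As $\alpha<1$, we have $\lambda/k_0\to0$. Hence $\mathcal R\ge k_0\lambda/C$, which has order $N^{-1-\alpha}$.
\end{proof}

\begin{remark}
If $g_x\le\Lambda-C_0$, Lemma~\ref{lem:compare} applies with $\varphi=-g$. For a fixed large $M$, the error can then be made arbitrarily small by decreasing $\epsilon$. This includes the bounding systems $g\equiv\pm k$ of \cite{source}, and explains why they show no error floor. Our lower bounds do not conflict with the simulations reported there, in which each follower has a constant bias.
\end{remark}

\section{Conclusions}
For a continuum of diffusing followers on the circle, we determined the accuracy that a given leader mass can guarantee against bounded drift perturbations. The worst-case error is always positive, and for large mass it is given by \eqref{eq:main}. A feedback that sends all leaders to one point attains this value up to $O(M^{-2})$. Bounded perturbations of the leaders do not affect these estimates.

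The upper bounds require fast leaders and exact knowledge of the followers' density at the sampling times. The lower bounds remain valid when the leaders' speed or information is restricted. We have not determined the optimal error under a speed limit, against perturbations that are constant in time, for finitely many followers, or in higher dimensions.

\end{document}
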